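# CART and Moduli of Continuity: Minimaxity Without Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho showed that Dyadic CART, with a penalty of order $\sigma^2\log n$ per cell, is within a logarithmic factor of minimax over bivariate anisotropic smoothness classes. We show that with a constant penalty it is within a factor *depending only on the dimension*. This holds at every sample size and noise level, for every class defined by bounding the $L^{p_i}$ modulus of continuity in each direction $i$ by an arbitrary modulus $\omega_i$, provided the exponents $p_i$ all lie in $[1,2]$ or all lie in $[2,\infty]$. No embedding into $L^2$ is assumed.

The proviso is sharp in the plane. Whenever $1\le p_1<2<p_2$, there is a class on which every rule for selecting a recursive dyadic partition loses a power of $n$.

The proof compares both risks with a finite linear program. A primal solution, rounded to integers, gives a prior on the class. A dual solution gives a nested sequence of box shapes, from which a good partition is built for each function in the class.

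**Key Words and Phrases.** Dyadic CART, Anisotropic Smoothness, Modulus of Continuity, Minimax Estimation, Oracle Inequalities, Linear Programming Duality.

## 1 Introduction

Dyadic CART [7] fits a piecewise constant function to noisy data on a grid by minimizing a penalized sum of squares over all recursive midpoint partitions. Donoho studied it on the classes $\mathcal F_p^{\delta_1,\delta_2}(C)$ of functions on the square with $\|f\|_p\le C$ whose differences of step $s$ in direction $i$ have $L^p$ norm at most $Cs^{\delta_i}$. His main theorem bounds the ratio of its worst-case risk to the minimax risk by $\mathrm{Const}(\delta_1,\delta_2,p)\cdot\log n$ as $n\to\infty$.

Logarithm-free rates have since been obtained in related models, by Akakpo [1] for dyadic partitions and by Lepski [12] for kernel estimators. These results treat power moduli, with enough smoothness to embed the class compactly in $L^2$, and their constants depend on the class. Outside that range, as for bounded variation in dimension two or more, the known guarantees for Dyadic CART still lose logarithms [5].

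This paper removes the logarithm, the embedding condition, the restriction to power moduli, and the dependence of the constant on the class.

### 1.1 The results

Let $n\ge2$ be a power of 2, $\Omega=\{0,\dots,n-1\}^d$ and $N=n^d$. We observe
$$y(x)=\theta(x)+\sigma z(x),\qquad x\in\Omega,$$
with $z$ a standard Gaussian white noise. The risk of an estimator is $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$. Norms of arrays are unnormalized, and $\|\cdot\|$ is the $\ell^2$ norm. For $f\in L^1[0,1]^d$, let $\bar f$ be its array of averages over the $N$ pixels of side $1/n$, and put
$$M^*(\sigma,n;\mathcal F)=\inf_{\hat\theta}\sup_{f\in\mathcal F}R(\hat\theta,\bar f).$$

A *modulus* is a positive nondecreasing function $\omega$ on $(0,1]$ with $\omega(s)/s$ nonincreasing. Write $D^i_sf(x)=f(x+s\mathbf e_i)-f(x)$ and $\Delta^i_u\theta(x)=\theta(x+u\mathbf e_i)-\theta(x)$, each on the set where it is defined. Given moduli $\omega_1,\dots,\omega_d$ and exponents $p_1,\dots,p_d$, set
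$$\mathcal F=\{f\in L^1:\ \|D^i_sf\|_{p_i}\le\omega_i(s)\ \text{ for } 0<s<1,\ 1\le i\le d\},$$
$$\Theta=\{\theta:\ N^{-1/p_i}\|\Delta^i_u\theta\|_{p_i}\le\omega_i(u/n)\ \text{ for } 1\le u<n,\ 1\le i\le d\}.$$
By Jensen's inequality, $f\in\mathcal F$ implies $\bar f\in\Theta$.

Let $\hat\theta^*$ denote Dyadic CART, defined in Section 2, with penalty $\lambda=16\log(16d)\,\sigma^2$.

**Theorem 1.1** *There is a constant $A(d)$ with the following property. Suppose that all $p_i\in[1,2]$, or that all $p_i\in[2,\infty]$. Then for all moduli $\omega_i$, all $n$ and all $\sigma>0$,*
$$\sup_{\theta\in\Theta}R(\hat\theta^*,\theta)\le A(d)\cdot M^*(\sigma,n;\mathcal F).$$

Thus one estimator is minimax to within $A(d)$ on all the function classes $\mathcal F$ and all the array classes $\Theta$.

Donoho's theorem is stated also for $p<1$. The logarithm can be removed there too, with $f$ required to be integrable so that $\bar f$ exists.

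**Theorem 1.2** *Let $d=2$, $0<\delta_1,\delta_2\le1$, $0<p\le\infty$ and $Cn\ge\sigma$. Then*
$$\sup_{f\in\mathcal F_p^{\delta_1,\delta_2}(C)}R(\hat\theta^*,\bar f)\le A\cdot M^*(\sigma,n;\mathcal F_p^{\delta_1,\delta_2}(C)).$$
*The constant $A$ is absolute if $p\ge1$, and depends only on $(\delta_1,\delta_2,p)$ if $p<1$.*

The condition on the exponents in Theorem 1.1 cannot be dropped. By a *partition rule* we mean any estimator which chooses a recursive dyadic partition from the data and averages $y$ over its cells.

**Theorem 1.3** *Let $d=2$, $\sigma=1$ and $1\le p_1<2<p_2\le\infty$. There are $\delta\in(0,1)$ and $c,\kappa>0$ such that, for $\omega_1(s)=\omega_2(s)=s^\delta$ and all large $n$, every partition rule $\hat\theta$ obeys*
$$\sup_{f\in\mathcal F}R(\hat\theta,\bar f)\ge c\,n^\kappa\cdot M^*(1,n;\mathcal F).$$

In the plane, then, Dyadic CART is minimax to within constants for all moduli if and only if $p_1$ and $p_2$ are not strictly on opposite sides of 2. This also shows that the extension to unequal exponents asserted in [7, Section 11.2] fails in general.

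### 1.2 Plan of the Paper

Sections 2 and 3 reduce the risk of Dyadic CART to a deterministic ideal risk. Section 4 attaches a linear program to each class. Section 5 shows that a large value of the program forces a large minimax risk, and Section 6 that a small value forces a small ideal risk. Section 7 deduces Theorems 1.1 and 1.2, and Section 8 proves Theorem 1.3. Section 9 discusses related work. Auxiliary proofs are in the appendix.

## 2 Dyadic CART

A *dyadic box* is a product of dyadic intervals of $\{0,\dots,n-1\}$. Its *shape* is its vector $h$ of side lengths, and its volume is $|h|=h_1\cdots h_d$. A *recursive dyadic partition* is obtained from $\{\Omega\}$ by repeatedly halving one box in one direction. Let $P_{\mathcal P}$ be the operator which averages over the cells of such a partition $\mathcal P$. Dyadic CART is $P_{\hat{\mathcal P}}y$, where
$$\hat{\mathcal P}\in\operatorname*{argmin}_{\mathcal P}\ \|y-P_{\mathcal P}y\|^2+\lambda\,\#\mathcal P .$$
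For fixed $d$, dynamic programming finds it in $O(N)$ operations [7, 5].

A partition with $k$ cells is described by a binary tree with $k$ leaves and a direction at each internal node. So there are at most $(4d)^k$ of them.

Dividing the data and the moduli by $\sigma$, we assume $\sigma=1$ in all proofs. We write $M^*$ for the minimax risk and $\mathcal T=\{1,2,4,\dots,n/2\}$.

## 3 Oracle Inequalities

The ideal risk of dyadic partitioning is
$$K(\theta)=\min_{\mathcal P}\ \|\theta-P_{\mathcal P}\theta\|^2+\#\mathcal P .$$

**Lemma 3.1** *For every $\theta$:*

*(a) Dyadic CART with $\lambda\ge16\log(16d)$ has risk at most $2\lambda K(\theta)$.*

*(b) Every partition rule has risk at least $c_0(d)K(\theta)$, where $c_0(d)>0$.*

Part (a) is a standard model selection bound in the manner of Birgé and Massart [3]. For minimax lower bounds we use a version of the usual sparse prior (compare [9]).

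**Lemma 3.2** *Consider finitely many groups of arrays, all the arrays being mutually orthogonal. Suppose group $\alpha$ has $L_\alpha$ members, each of squared norm $v_\alpha\le\log(1+L_\alpha)$. If a parameter set contains every sum which uses at most one member of each group, then its minimax risk is at least $\sum_\alpha v_\alpha/16$.*

Both lemmas are proved in the appendix. It remains to compare $\sup_\Theta K$ with $M^*$.

## 4 Smoothness Classes

In Sections 4–6, all $p_i\in[1,2]$. For real $t\in(0,n]$ put
$$b_i(t)=N\,\omega_i(t/n)^{p_i}.$$
Then $b_i(t)$ is nondecreasing and $b_i(t)t^{-p_i}$ is nonincreasing. Membership in $\Theta$ means that $\|\Delta^i_u\theta\|_{p_i}^{p_i}\le b_i(u)$ for all $i,u$.

### 4.1 Differences and block averages

Let $E^i_u$ average over dyadic segments of length $u$ in direction $i$, and let $E_h=\prod_iE^i_{h_i}$. These are commuting orthogonal projections, so
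$$\|g-E_hg\|^2\le\sum_i\|g-E^i_{h_i}g\|^2. \tag{4.1}$$
For $\theta\in\Theta$, Jensen's inequality gives
$$\|\theta-E^i_u\theta\|_{p_i}^{p_i}\le\frac2u\sum_{1\le v<u}\|\Delta^i_v\theta\|_{p_i}^{p_i}\le2b_i(u). \tag{4.2}$$

Fix $\theta\in\Theta$. For $T:\mathbb R\to\mathbb R$, $t\in\mathcal T$ and $R\subset\Omega$, define the energy
$$\mathcal E_{i,t}(T;R)=\sum_{x\in R}\Big(|T(\theta(x))-T(E^i_t\theta(x))|^{p_i}+|T(\theta(x+t\mathbf e_i))-T(\theta(x))|^{p_i}\Big),$$
omitting the second term if $x+t\mathbf e_i\notin\Omega$. By (4.2),
$$\mathcal E_{i,t}(\mathrm{id};\Omega)\le3b_i(t). \tag{4.3}$$
The following Poincaré inequality is proved in the appendix.

**Lemma 4.1** *Let $t,u\in\mathcal T$, let $R$ be a dyadic box whose $i$-th side is at least $2u$, and let $g=T\circ\theta$ on $R$. Then*
$$\min(1,t/u)^{p_i}\,\|g-E^i_{2u}g\|_{p_i}^{p_i}\le16\,\mathcal E_{i,t}(T;R).$$

### 4.2 A linear program

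Fix the constants
$$\eta=4^{-d}/1000,\qquad \varepsilon=\eta/(768d^2),\qquad\Lambda=d/\varepsilon .$$
Let $M\ge4^d$ be a trial value for the risk. Define amplitudes and thresholds by
$$a_k=4^k\sqrt{M/N},\qquad\tau_k=\min(k+1,\,4^{-d}M),\qquad k=0,1,2,\dots$$

**Definition 4.2** *An* atom *is a pair $\alpha=(h,k)$, consisting of a shape and a level, such that*
$$\nu_\alpha:=a_k^2|h|\le\tau_k,\qquad\text{and}\qquad w_{\alpha,i}:=a_k^{p_i}|h|\le\Lambda b_i(h_i)\quad\text{whenever } h_i<n .$$

An atom represents a bump of height $a_k$ on a box of shape $h$. The first condition makes the bump hard to detect. The second puts a fixed multiple of it in the class. There are finitely many atoms, and none has shape $(n,\dots,n)$, because $a_k^2N\ge M>\tau_k$.

Let $V(M)$ be the maximum of $\sum_\alpha\xi_\alpha\nu_\alpha$ over real multiplicities $\xi_\alpha\ge0$ satisfying
$$\sum_{\alpha:\,h_i<n}\xi_\alpha w_{\alpha,i}\min(1,t/h_i)^{p_i}\le b_i(t),\qquad1\le i\le d,\quad t\in\mathcal T. \tag{4.4}$$
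This program is feasible and bounded.

## 5 Lower Bound on the Minimax Risk

**Theorem 5.1** *If $V(M)>\varepsilon M$, then $M^*\ge c_1(d)M$, where $c_1(d)>0$.*

We need two combinatorial facts. The first is Beck–Fiala rounding [2], and the second is a shelf-packing bound in the style of Meir and Moser [15]. Proofs are in the appendix.

**Lemma 5.2** *Let $G$ be a nonnegative matrix with column sums at most $D$. For any vectors $\xi\ge0$ and $\nu$, there is an integer vector $\xi'\ge0$ with $\nu\cdot\xi'\ge\nu\cdot\xi$ and $G\xi'\le G\xi+D$ in every row.*

Say that a family of dyadic shapes has a *common pattern* if, for each $i$, its $i$-th sides are all equal to $n$, all equal to $n/2$, or all at most $n/4$.

**Lemma 5.3** *Boxes with a common pattern and total volume at most $4^{-d}N$ can be translated to disjoint positions in $\Omega$.*

**Proof of Theorem 5.1.** *Rounding.* Let $\xi$ be optimal in (4.4). For each direction $i$ and integer $l$, form two rows of a matrix $G$. They are supported on the atoms with $h_i<n$ and, respectively,
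$$2^l\le b_i(h_i)<2^{l+1},\qquad\qquad2^l\le b_i(h_i)h_i^{-p_i}<2^{l+1}.$$
The entry for such an atom is $w_{\alpha,i}/b_i(h_i)\le\Lambda$. The column sums are therefore at most $2d\Lambda$.

For a row of the first kind, apply (4.4) with $t$ the largest $h_i$ in the row. This gives $\sum\xi_\alpha w_{\alpha,i}<2^{l+1}$, the sum being over the row. For a row of the second kind, use the smallest $h_i$, which gives $\sum\xi_\alpha w_{\alpha,i}h_i^{-p_i}<2^{l+1}$. In both cases the corresponding entry of $G\xi$ is at most 2.

Lemma 5.2 now yields a list of atoms, with repetitions allowed, whose total value $\sum\nu_\alpha$ exceeds $\varepsilon M$ and whose row sums are at most $\Gamma=2+2d\Lambda$.

Let $t\in(0,n]$ be real. Atoms with $h_i\le t$ and $h_i<n$ lie in rows of the first kind with $2^l\le b_i(t)$. So their $w_{\alpha,i}$ add up to at most $4\Gamma b_i(t)$. Atoms with $t<h_i<n$ lie in rows of the second kind with $2^l\le b_i(t)t^{-p_i}$. So their $w_{\alpha,i}h_i^{-p_i}$ add up to at most $4\Gamma b_i(t)t^{-p_i}$. Hence the list satisfies
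$$\sum_{\alpha:\,h_i<n}w_{\alpha,i}\min(1,t/h_i)^{p_i}\le8\Gamma b_i(t),\qquad0<t\le n. \tag{5.1}$$

*Placement.* Keep only the atoms of the most valuable of the $3^d$ patterns. Each atom has value at most $4^{-d}M$, so by discarding further atoms we can arrange that
$$3^{-d}\varepsilon M\le\sum\nu_\alpha\le4^{-d}M .$$
Give each remaining atom $(h,k)$ its own $16^k$ boxes of shape $h$. Their total volume is $\sum16^k|h|=(N/M)\sum\nu_\alpha\le4^{-d}N$. By Lemma 5.3 they can all be placed disjointly.

*The prior.* Regard each box $B$ as a subset of $[0,1]^d$. Let $\varphi_B$ vanish off $B$. On $B$, let it be the product, over the directions with $h_i<n$, of symmetric tents of height 1 on the sides of $B$. Its mean on $B$ is at least $2^{-d}$, so
$$4^{-d}|h|\le\|\bar\varphi_B\|^2\le|h|. \tag{5.2}$$
If $h_i=n$, then $D^i_s\varphi_B=0$. Otherwise $|\partial_i\varphi_B|\le2n/h_i$, and
$$N\|D^i_s\varphi_B\|_{p_i}^{p_i}\le4|h|\min(1,ns/h_i)^{p_i}.$$

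Put $c=1/(64\Gamma)$. Let $f$ be any sum of terms $ca_k\varphi_B$ which uses at most one box from each atom. At each point, at most two terms contribute to $D^i_sf$. Therefore (5.1) gives
$$N\|D^i_sf\|_{p_i}^{p_i}\le2\cdot4\cdot c\cdot8\Gamma\, b_i(ns)=b_i(ns),$$
and $f\in\mathcal F$.

By (5.2), the arrays $ca_k\bar\varphi_B$ have squared norm at most $c^2(k+1)\le\log(1+16^k)$. Lemma 3.2 and (5.2) give $M^*\ge4^{-d}c^2\,3^{-d}\varepsilon M/16$. $\square$

## 6 Upper Bound on Ideal Risk

**Theorem 6.1** *If $V(M)\le\varepsilon M$, then $K(\theta)\le45M$ for every $\theta\in\Theta$.*

The proof occupies this section.

### 6.1 Shapes from the dual program

For prices $\mu_{i,t}\ge0$, write
$$\Phi_i(u)=\sum_{t\in\mathcal T}\mu_{i,t}\min(1,t/u)^{p_i}.$$
Linear programming duality provides prices with $\sum\mu_{i,t}b_i(t)\le\varepsilon M$ and
$$\sum_{i:\,h_i<n}a_k^{p_i-2}\Phi_i(h_i)\ge1\qquad\text{for every atom }(h,k). \tag{6.1}$$

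We raise one price in each direction, so that the shapes defined below will be nested. The sequence $\beta_{i,k}=\tau_ka_k^{p_i-2}$ is log-concave in $k$ and eventually nonincreasing. So it attains its maximum at some $k_i$ and is nonincreasing from there on. Let $t_i$ be the largest $t\in\mathcal T$ with $\Lambda b_i(t)<\beta_{i,k_i}$, if there is one, and add $a_{k_i}^{2-p_i}$ to $\mu_{i,t_i}$. This costs at most $\tau_{k_i}/\Lambda\le M/\Lambda$ for each $i$. Inequality (6.1) persists, and now
$$\sum_{i,t}\mu_{i,t}b_i(t)\le2\varepsilon M. \tag{6.2}$$

Call $u\in\mathcal T$ *allowed* in direction $i$ at level $k$ if
$$\text{(A)}\quad a_k^{p_i-2}\Phi_i(u)<1/d\qquad\text{and}\qquad\text{(B)}\quad\tau_ka_k^{p_i-2}\le\Lambda b_i(u).$$
Let $H^k_i$ be the smallest allowed $u$, or $n$ if there is none.

**Lemma 6.2** *For all $i$ and $k$, we have $H_i^{k+1}\le H_i^k$ and $a_k^2|H^k|>\tau_k$.*

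**Proof.** Let $u$ be allowed at level $k$. Condition (A) passes to level $k+1$ because $p_i\le2$. If $k\ge k_i$, so does (B). If $k<k_i$, we cannot have $u\le t_i$, since the added price would give $a_k^{p_i-2}\Phi_i(u)\ge1$. Hence $\Lambda b_i(u)\ge\beta_{i,k_i}$, and (B) holds at every level. This proves the first claim.

If $a_k^2|H^k|\le\tau_k$, then (B) makes $(H^k,k)$ an atom, and (A) contradicts (6.1). $\square$

### 6.2 Medians and truncations

Call the dyadic boxes of shape $H^k$ the *cells of level $k$*. They form nested partitions of $\Omega$. Cells of different levels are regarded as distinct even when they coincide as sets.

Fix $\theta\in\Theta$. Choose a median $m_R$ of $\theta$ on each cell $R$, and let $m_k(x)$ be the median on the level-$k$ cell containing $x$. Define
$$B_k=\{x:|\theta(x)-m_k(x)|>2a_k\},\qquad S=\sum_{k\ge0}a_k^2\,\#B_k .$$
Since $\theta$ is bounded, $B_k$ is empty for large $k$, and $S$ is finite.

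A cell $R$ of level $k\ge1$ is *active* if its median differs from that of its parent by more than $2a_{k-1}$. At least half of $R$ lies at or beyond $m_R$ on the side away from the parent's median. So
$$\#R\le2\,\#(B_{k-1}\cap R)\qquad\text{if } R\text{ is active}. \tag{6.3}$$

To bound $S$ we attach to each cell a truncation of $\theta$, arranged so that nested cells use disjoint ranges of values. For $R$ of level $k$, let
$$U_R=\{v\in\mathbb R:\ a_k\le|v-m_R|\le2a_k\}.$$
Let $U'_R$ be $U_R$ with the sets $U_Q$ removed, for all cells $Q\supset R$ of level less than $k$. The removed length is at most $\sum_{j<k}2a_j\le2a_k/3$. Put
$$T_R(v)=\int_{m_R}^v1_{U'_R},\qquad g_R=T_R\circ\theta\ \text{ on } R,\qquad s_R=\#\{x\in R:g_R(x)\ne0\}.$$
Then $|g_R|\le a_k$, zero is a median of $g_R$, and
$$|g_R|\ge a_k/3\quad\text{on } B_k\cap R. \tag{6.4}$$

For the cells containing a given point, the sets $U'_R$ are disjoint. Summing over those cells gives $\sum_R|T_R(v)-T_R(v')|^{p}\le|v-v'|^p$ for all $v,v'$ and $p\ge1$. With (4.3), this yields
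$$\sum_R\mathcal E_{i,t}(T_R;R)\le3b_i(t), \tag{6.5}$$
where the sum runs over all cells of all levels.

**Lemma 6.3** *Every cell $R$ of level $k$ satisfies*
$$\|g_R\|^2\le\eta\,a_k^2s_R+128d^2\sum_{i,t}\mu_{i,t}\mathcal E_{i,t}(T_R;R).$$

**Proof.** Write $g=g_R$, $a=a_k$, $s=s_R$ and $H=H^k$. We may assume $\|g\|^2>\eta a^2s$.

Let $h_i$ be the largest dyadic $u\le H_i$ with $\|g-E^i_ug\|^2\le\|g\|^2/(4d)$; the value $u=1$ qualifies. By (4.1),
$$\|g-E_hg\|^2\le\tfrac14\|g\|^2.$$
A mean and a median differ by at most one standard deviation, so $\|g-E_Hg\|^2\ge\frac12\|g\|^2$. Hence the set $J=\{i:h_i<H_i\}$ is nonempty.

By Cauchy–Schwarz on each box of shape $h$, we have $\frac34\|g\|^2\le\|E_hg\|^2\le(s/|h|)\|g\|^2$. Thus
$$a^2|h|\le2a^2s\le2\|g\|^2/\eta. \tag{6.6}$$

Let $i\in J$. The maximality of $h_i$ and the bound $|g|\le a$ give
$$\|g\|^2/(4d)\le\|g-E^i_{2h_i}g\|^2\le2a^{2-p_i}\|g-E^i_{2h_i}g\|_{p_i}^{p_i}.$$
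By Lemma 4.1, for all $t\in\mathcal T$,
$$a^{p_i-2}\min(1,t/h_i)^{p_i}\,\|g\|^2\le128d\,\mathcal E_{i,t}(T_R;R). \tag{6.7}$$
Taking $t=h_i$ and using (6.5) and (6.6),
$$a^{p_i}|h|\le(768d/\eta)\,b_i(h_i)\le\Lambda b_i(h_i),\qquad i\in J. \tag{6.8}$$

We claim that $a^{p_i-2}\Phi_i(h_i)\ge1/d$ for some $i\in J$. There are two cases.

- Suppose $a^2|h|\ge\tau_k$, and take any $i\in J$. By (6.8), $h_i$ satisfies (B). It is not allowed, since $h_i<H_i$. So it violates (A), as claimed.
- Suppose $a^2|h|<\tau_k$. For $i\notin J$ with $h_i<n$, the side $h_i=H_i$ is allowed, so $a^{p_i}|h|\le\tau_ka^{p_i-2}\le\Lambda b_i(h_i)$. Together with (6.8), this makes $(h,k)$ an atom. Some term of (6.1) is then at least $1/d$, and by (A) its index lies in $J$.

For this $i$, multiply (6.7) by $\mu_{i,t}$ and sum over $t$. The result is $\|g\|^2/d\le128d\sum_t\mu_{i,t}\mathcal E_{i,t}(T_R;R)$. $\square$

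**Corollary 6.4** $32S<4^{-d}M$.

**Proof.** Let $R$ have level $k\ge1$. If $R$ is inactive and $g_R(x)\neq0$, then
$$|\theta(x)-m_{k-1}(x)|>a_k-2a_{k-1}=2a_{k-1}.$$
With (6.3), this shows that $s_R\le2\,\#(B_{k-1}\cap R)$, whether or not $R$ is active. The cells of level 0 contribute at most $a_0^2N=M$ to $\sum_Ra_k^2s_R$. Hence this sum is at most $M+32S$.

Now sum Lemma 6.3 over all cells, and use (6.4), (6.5) and (6.2):
$$S/9\le\sum_R\|g_R\|^2\le\eta(M+32S)+768d^2\varepsilon M=2\eta M+32\eta S .$$
Since $\eta\le1/4000$, we get $S\le20\eta M$, which suffices. $\square$

### 6.3 The partition

By Lemma 6.2, the sequence of shapes $(n,\dots,n),H^0,H^1,\dots$ can be filled in to a sequence of single halvings. This gives a binary tree of dyadic boxes containing every cell. Split a node exactly when it strictly contains, as a set, a cell of level 0 or an active cell. Let $\mathcal P$ be the resulting recursive dyadic partition.

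*Size.* By Lemma 6.2 and (6.3), an active cell of level $k$ has
$$\tau_k<a_k^2\,\#R\le32a_{k-1}^2\,\#(B_{k-1}\cap R).$$
So the sum of $\tau_k$ over all active cells is at most $32S<4^{-d}M$. In particular, $\tau_k=k+1$ for each of them.

The tree has fewer than $2M$ nodes of volume greater than $N/M$. Cells of level 0 have volume greater than $N/M$, by Lemma 6.2, so every other split node strictly contains an active cell. An active cell of level $k$ has volume greater than $16^{-k}N/M$, and hence has at most $4k$ such ancestors. Therefore
$$\#\mathcal P\le1+2M+4\cdot4^{-d}M\le4M .$$

*Error.* Let $L\in\mathcal P$. We first show that
$$|m_l(x)-m_l(x')|\le4a_l/3\qquad\text{for all } x,x'\in L\text{ and } l\ge0. \tag{6.9}$$
This is trivial if $L$ lies in a cell of level $l$. Otherwise, let $k<l$ be the last level at which $L$ lies in a cell; such a $k\ge0$ exists by construction. The cells of later levels which meet $L$ are strictly contained in it, so they are inactive. Thus $|m_l-m_k|\le\sum_{j<l}2a_j\le2a_l/3$ on $L$. As $m_k$ is constant on $L$, (6.9) follows.

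Let $l(x)$ be the least $l\ge0$ such that $x\notin B_j$ for all $j\ge l$. Let $x_0$ minimize $l(\cdot)$ on $L$. For $x\in L$ and $l=l(x)$, neither $x$ nor $x_0$ lies in $B_l$. By (6.9), $|\theta(x)-\theta(x_0)|\le6a_{l(x)}$. Also $x\in B_{l(x)-1}$ whenever $l(x)\ge1$. Since the mean is the best constant fit on each $L$,
$$\|\theta-P_{\mathcal P}\theta\|^2\le36\sum_xa_{l(x)}^2\le36(M+16S)\le41M .$$
This proves Theorem 6.1. $\square$

## 7 Minimaxity of CART

By Lemma 3.1(a), it suffices to bound $\sup_\Theta K$ by a multiple of $M^*$. Lemma 3.2, applied to the constant function $\sqrt{(\log2)/N}$, gives
$$M^*\ge(\log2)/16. \tag{7.1}$$
So a bound by a multiple of $1+M^*$ is enough.

### 7.1 Exponents at most 2

Take $M=\max(4^d,\,2M^*/c_1(d))$. Theorem 5.1 rules out $V(M)>\varepsilon M$. Theorem 6.1 then gives $\sup_\Theta K\le45M$.

### 7.2 Exponents at least 2

Here a single partition serves the whole class. Take $M=\max(1,\,128\cdot4^dM^*)$ and $a=\sqrt{M/N}$. Let $h_i$ be the least $u\in\mathcal T$ with $\omega_i(u/n)>a$, or $n$ if there is none. If $h_i>1$, then $\omega_i(h_i/n)\le2a$.

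By Hölder's inequality, each $\theta\in\Theta$ satisfies the defining constraints with all exponents replaced by 2. So (4.1) and (4.2) give $\|\theta-E_h\theta\|^2\le8dM$.

Suppose $N/|h|>M$. Let $f$ be the sum of the tents $(a/2)\varphi_B$ of Section 5 over any set of dyadic boxes of shape $h$. If $h_i=n$, then $D^i_sf=0$. Otherwise
$$|D^i_sf|\le a\min(1,ns/h_i)\le\omega_i(s).$$
So $f\in\mathcal F$. Each array $(a/2)\bar\varphi_B$ has squared norm at most $a^2|h|/4<\log2$. Lemma 3.2 and (5.2) give $M^*\ge4^{-d}M/64\ge2M^*$, which is impossible.

Hence $N/|h|\le M$ and $K(\theta)\le(8d+1)M$. This completes the proof of Theorem 1.1. $\square$

### 7.3 Donoho's classes

For $p\ge1$, the class $\mathcal F_p^{\delta_1,\delta_2}(C)$ is the class $\mathcal F$ with $p_i=p$ and $\omega_i(s)=Cs^{\delta_i}$, subject to the extra condition $\|f\|_p\le C$. We check that the functions used in our lower bounds satisfy this condition.

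- In Section 5, some direction $i$ has $h_i<n$ for all retained atoms. Then (5.1) with $t=n$ gives $\|f\|_p\le\omega_i(1)=C$.
- In Section 7.2, $N/|h|>1$ forces some $h_i<n$. Then $\|f\|_\infty\le a<\omega_i(1)=C$.
- The constant function in (7.1) is at most $C$, because $Cn\ge1$.

So the same proof applies, and Theorem 1.2 holds for $p\ge1$. The case $p<1$ reduces to Haar coefficients and is treated in Section 10.6.

## 8 Exponents on Both Sides of 2

We prove Theorem 1.3. Put $\alpha=1/p_1-1/2\in(0,1/2]$, and choose $\delta$ with
$$\max\{0,\ \alpha-(1/2-1/p_2)\}<\delta<\alpha .$$
Implied constants in this section depend only on $p_1,p_2,\delta$.

### 8.1 The minimax risk

Define $r$ and $q$ by
$$1/r=1/2-\alpha+\delta,\qquad1/q=\tfrac12(1/p_1+1/r)=(1+\delta)/2 .$$
Then $2<r<p_2$ and $1<q<2$. In particular, the constraint in direction 2 holds also with exponent $r$.

Let $f\in\mathcal F$, and expand $\bar f$ in the tensor product Haar basis, as in [16]. There are $2n-1$ basis elements which are constant in one of the variables. The others fall into $(\log_2n)^2$ families, according to the shape $h$ of their support. Let $c^h$ be the coefficient vector of one family.

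For either $i$, a coefficient equals $|h|^{-1/2}$ times a signed sum of $\Delta^i_{h_i/2}\bar f$ over half of its box. Hölder's inequality therefore gives
$$\|c^h\|_{p_1}\le n(|h|/N)^{1/2-1/p_1}(h_1/n)^\delta,\qquad\|c^h\|_r\le n(|h|/N)^{1/2-1/r}(h_2/n)^\delta .$$
It follows that $\|c^h\|_q\le(\|c^h\|_{p_1}\|c^h\|_r)^{1/2}\le n$.

Soft thresholding at $\sqrt{2\log N}$ in an orthonormal basis has risk at most $(2\log N+1)(1+\sum_j\min(c_j^2,1))$, where the $c_j$ are the true coefficients [8, Theorem 1]. Since $\min(c^2,1)\le|c|^q$ and $q>1$,
$$M^*\lesssim n^{2/(1+\delta)}\log^3n. \tag{8.1}$$

### 8.2 A function which no partition fits

Let $w,\ell\in[2,n]$ be powers of 2. We take $f(x)=f_1(x_1)+f_2(x_2)$, a set of thin stripes plus a wave across them.

Let $f_1$ equal $a=(w/2)^{1/p_1}n^{-\delta}$ on every $w$-th column of pixels, and zero elsewhere. Since $\delta p_1<1$,
$$\|D^1_sf\|_{p_1}^{p_1}\le2a^{p_1}\min(1,ns)/w\le s^{\delta p_1}.$$
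Let $f_2(x_2)=(\ell/n)^\delta\operatorname{dist}(nx_2/\ell,\,2\mathbb Z)$. Then
$$|D^2_sf|\le(\ell/n)^\delta\min(1,ns/\ell)\le s^\delta .$$
So $f\in\mathcal F$.

On a dyadic box of shape $h$, the variance of $\bar f$ is the sum of the variances of $\bar f_1$ and $\bar f_2$. If $h_1\ge w$, the first is at least $a^2/(2w)\ge w^{2\alpha}n^{-2\delta}/8$. If $h_2\ge\ell$, the second is at least $(\ell/n)^{2\delta}/16$. In the remaining case the box has volume less than $w\ell$, and it adds 1 to $\#\mathcal P$. Summing over the boxes of any partition,
$$K(\bar f)\ge\frac N{16}\min\Big(w^{2\alpha}n^{-2\delta},\ \ell^{2\delta}n^{-2\delta},\ \frac1{w\ell}\Big).$$

Choose $\ell\asymp n^\gamma$ and $w\asymp n^{\gamma\delta/\alpha}$, where $\gamma=2\delta/(1+2\delta+\delta/\alpha)$. The three terms then have the same order, and
$$K(\bar f)\gtrsim n^{2-2\delta(1-\gamma)}.$$
Because $\delta<\alpha$, we have $\gamma>\delta/(1+\delta)$. So this exponent is strictly greater than $2/(1+\delta)$. Lemma 3.1(b) and (8.1) finish the proof. $\square$

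Since also $\gamma<\alpha$, we have $\|f\|_\infty\to0$. The conclusion therefore survives if a fixed bound on any $L^p$ norm of $f$ is added to the class.

## 9 Discussion

### 9.1 Clarifications

As in [7], the partition is globally optimal, the design is a lattice, and $\sigma$ is known. We prove no upper bound for greedy CART. Our constant $A(d)$ is large and has not been optimized.

With $\rho=\delta_1\delta_2/(\delta_1+\delta_2)$, the summation over resolution levels in [7, Section 9.4] needs $\rho>1/p-1/2$. Theorem 1.2 covers the boundary and the other side as well. Our argument needs no case distinction there for $p\ge1$, because it never computes a rate.

### 9.2 Extensions

First, when all $p_i\in[1,2]$, Theorems 5.1 and 6.1 determine the minimax risk itself. With $\sigma=1$, and up to factors depending only on $d$,
$$M^*\asymp\inf\{M\ge4^d:\ V(M)\le\varepsilon M\}.$$

Second, consider the total variation ball $\{\theta:\sum_i\|\Delta^i_1\theta\|_1\le C\}$. It lies between the classes $\Theta$ with $p_i=1$ given by $b_i(t)=Ct/d$ and by $b_i(t)=Ct$. Since $K(d\theta)\le d^2K(\theta)$, Dyadic CART is minimax on it to within a constant depending only on $d$, for every radius.

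For $d\ge2$ the program is easy to bound. Take $b_i(t)=Ct$. An atom has $16^kM/N\le k+1$, so $k\le\log(N/M)$. Its shortest side satisfies $h_i\le|h|^{1/2}$, so $\nu_\alpha\le\sqrt{k+1}\,w_{\alpha,i}/h_i$. The constraints (4.4) with $t=1$ give $V(M)\le dC\sqrt{1+\log_+(N/M)}$. By Theorem 6.1, after restoring $\sigma$,
$$R(\hat\theta^*,\theta)\le A'(d)\Big(\sigma^2+\sigma C\sqrt{\log(e+\sigma N/C)}\Big)$$
on the ball. This matches the lower bound of Sadhanala, Wang and Tibshirani [17, Theorem 2] in its main range of radii, including the logarithm.

### 9.3 Important Related Work

*Optimal Trees.* Klemelä [10] carried Donoho's theorem over to density estimation. Chatterjee and Goswami [5] treated Dyadic CART in all dimensions and over bounded variation classes. Xu, Ghosh and Tan [19] treat non-dyadic optimal trees under random design, over piecewise anisotropic Besov classes. The minimax statements in these papers hold up to logarithmic factors.

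*Logarithm-Free Rates.* The closest earlier result is Akakpo's [1], for density estimation by dyadic piecewise polynomials. She uses the fact that the number of dyadic partitions grows only exponentially in the number of cells to remove the logarithm, and we claim no novelty for that step. Her classes have a common exponent $p$ and satisfy $(\sum_i1/\delta_i)^{-1}>(1/p-1/2)_+$. Lepski [12] allows direction-dependent exponents, on either side of 2, for kernel estimators in the white noise model. Both authors cover smoothness greater than one, which piecewise constants cannot exploit.

*Harmonic Analysis.* Cutting a function into layers of values is Maz'ya's truncation method [14]. Estimating the size of a function from its partial moduli is a theme of Kolyada's work; see [11]. Stopping rules based on local medians appear in Lerner [13]. Cohen, DeVore, Petrushev and Xu [6] proved the sharp nonlinear approximation theorem for the critical class $BV(\mathbb R^2)$. The grouping of scales in Section 5 is the usual discretization of a quasi-concave function [4].

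*Limits of Trees.* Tan, Agarwal and Yu [18] showed that trees are inefficient for additive models. Our example in Section 8.2 is additive too. It shows that this inefficiency can raise the worst-case risk over an ordinary smoothness class.

## 10 Appendix: Proofs

### 10.1 Proof of Lemma 3.1

(a) Let $\mathcal P^\circ$ attain $K(\theta)$, and put $\theta^\circ=P_{\mathcal P^\circ}\theta$. The definition of the estimator $\hat\theta$ gives
$$\|\hat\theta-\theta\|^2+\lambda\#\hat{\mathcal P}\le\|\theta^\circ-\theta\|^2+\lambda\#\mathcal P^\circ+2\langle z,\hat\theta-\theta^\circ\rangle .$$
Let $\chi_{\mathcal P}$ be the norm of the projection of $z$ onto the span of $\theta^\circ$ and the range of $P_{\mathcal P}$. The last term above is at most
$$4\chi^2_{\hat{\mathcal P}}+\tfrac12\|\hat\theta-\theta\|^2+\tfrac12\|\theta^\circ-\theta\|^2 .$$
Hence $\|\hat\theta-\theta\|^2\le2\lambda K(\theta)+2W$, where $W=\max_{\mathcal P}(4\chi_{\mathcal P}^2-\lambda\#\mathcal P)$.

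If $\#\mathcal P=k$, then $Ee^{\chi_{\mathcal P}^2/4}\le2^{(k+1)/2}\le2^k$. So $Ee^{W/16}\le\sum_{k\ge1}(8d)^ke^{-\lambda k/16}\le1$. By Jensen's inequality, $EW\le0$.

(b) The loss of a partition rule is $\|\theta-P_{\hat{\mathcal P}}\theta\|^2+\|P_{\hat{\mathcal P}}z\|^2$. For $c<1$, Chernoff's bound gives $\Pr(\chi^2_k\le ck)\le(ec)^{k/2}$. Choose $c$ with $\sqrt{ec}=1/(12d)$. With probability at least $1-\sum_{k\ge1}3^{-k}=1/2$, every partition has $\|P_{\mathcal P}z\|^2\ge c\,\#\mathcal P$. On that event the loss is at least $cK(\theta)$. $\square$

### 10.2 Proof of Lemma 3.2

Independently for each group, choose zero with probability $1/2$, and otherwise choose a uniformly random member. The groups span orthogonal subspaces, so their Bayes risks add.

Consider one group. The $\chi^2$ divergence of the law of the data given a nonzero signal from its law given zero is $(e^v-1)/L\le1$. The total variation distance is thus at most $1/2$, and every test between these two hypotheses has average error at least $1/4$. Given an estimate, test by whether its norm is at least $\sqrt v/2$. An error of this test entails a loss of at least $v/4$. So the Bayes risk is at least $v/16$. $\square$

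### 10.3 Proof of Lemma 4.1

Write $p=p_i$. Let $I\subset R$ be a dyadic segment of length $2u$ in direction $i$. For any constant $c$,
$$\|g-E^i_{2u}g\|_{\ell^p(I)}\le2\|g-c\|_{\ell^p(I)}.$$
Take $c$ to be the value of $T(E^i_t\theta)$ at the first point of $I$.

If $t\ge2u$, then $E^i_t\theta$ is constant on $I$, so $\|g-c\|^p_{\ell^p(I)}\le\mathcal E_{i,t}(T;I)$.

If $t\le u$, divide $I$ into $L=2u/t$ blocks of length $t$. For $x$ in the first block and $0\le l<L$,
$$|g(x+lt\mathbf e_i)-c|^p\le L^{p-1}\Big(|g(x)-c|^p+\sum_{j=0}^{L-2}|\Delta^i_tg(x+jt\mathbf e_i)|^p\Big).$$
Summing over $x$ and $l$ gives $\|g-c\|^p_{\ell^p(I)}\le L^p\mathcal E_{i,t}(T;I)$.

Now sum over $I$ and use $4^p\le16$. $\square$

### 10.4 Proof of Lemma 5.2

Suppose that $m\ge1$ coordinates of $\xi$ are not integers. Call a row *held* if its entries in these columns add up to more than $D$. Fewer than $m$ rows are held. So there is a nonzero direction, supported on these coordinates, along which the held entries of $G\xi$ are constant. Choose its sign so that $\nu\cdot\xi$ does not decrease, and move until another coordinate first reaches an integer. Repeat until all coordinates are integers.

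Each coordinate stays in its original unit interval. An entry of $G\xi$ is unchanged while its row is held, and changes by at most $D$ in total afterwards. $\square$

### 10.5 Proof of Lemma 5.3

We use induction on $d$. For $d=0$ there is at most one box, a point. For $d\ge1$, call the first $d-1$ sides of a box its base. If all the last sides equal $n$, apply the inductive hypothesis to the bases.

Otherwise put $v=4^{-(d-1)}n^{d-1}$, and consider the boxes with last side $u$. Start with one batch for each box. Merge two batches whenever both have total base volume at most $v/2$. In the end, each batch is a single box or has base volume at most $v$, so it fits in a slab of thickness $u$. All batches but at most one have base volume greater than $v/2$.

The distinct values of $u$ add up to at most $n/2$. So the total thickness of the slabs is at most $n/2+2\cdot4^{-d}N/v=n$. $\square$

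### 10.6 Proof of Theorem 1.2 for $p<1$

Constants here depend on $(\delta_1,\delta_2,p)$. Put $\rho=\delta_1\delta_2/(\delta_1+\delta_2)$ and $\zeta=\rho+1-1/p$.

As in [7, Section 8], form partitions $\mathcal Q_j$ of $[0,1]^2$ into $2^j$ congruent boxes with sides $s_{1,j},s_{2,j}$, by always halving a side for which $s_{i,j}^{\delta_i}$ is largest. These two powers stay within a factor 2 of each other, so $s_{i,j}\asymp2^{-j\rho/\delta_i}$. For $Q\in\mathcal Q_j$, let $\psi_Q$ equal $-1$ and $+1$ on its lower and upper children, and zero elsewhere.

*Synthesis.* If $g_j$ is constant on the boxes of $\mathcal Q_{j+1}$, then
$$\|D^i_sg_j\|_p^p\le2\min(1,s/s_{i,j+1})\|g_j\|_p^p .$$
Since $\delta_ip<1$, we have $\sum_j\min(1,s2^{j\rho/\delta_i})2^{-j\rho p}\lesssim s^{\delta_ip}$. So a finite sum $\sum g_j$ belongs to the class if each $\|g_j\|_p\le cC2^{-j\rho}$, with $c$ small. For $g_j=2^j\sum_Q\beta_Q\psi_Q$, or for $g_j=2^j\sum_Q\beta_Q1_Q$, this condition reads
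$$\Big(\sum_{Q\in\mathcal Q_j}|\beta_Q|^p\Big)^{1/p}\le cC2^{-j\zeta}. \tag{10.1}$$

*The case $\zeta\le0$.* Let $\theta$ be any array. Choose $L$ levels whose boxes fit inside pixels. At each of them, put mass $\beta_Q=\theta(x)/(NL)$ on one box in pixel $x$, for every $x$. For large $L$, (10.1) holds, and the sum has $\bar f=\theta$. So every array occurs, and $M^*=N\ge\sup K$.

*Analysis when $\zeta>0$.* Let $f$ be in the class, and let $f_j$ equal a median of $f$ on each $Q\in\mathcal Q_j$. For $x\in Q$, we have $|f(x)-f_j(x)|\le|f(x)-f(x')|$ for at least half of the points $x'\in Q$. Integrating over $x'$, and changing one coordinate at a time, gives
$$\|f-f_j\|_p^p\le4C^p\sum_is_{i,j}^{\delta_ip}\lesssim C^p2^{-j\rho p}.$$
In particular $f_j\to f$ almost everywhere. Now $\int f\psi_Q=\int(f-f_j)\psi_Q$, and $f_{l+1}-f_l$ is constant on boxes of area $2^{-l-1}$. Since $p<1$,
$$\sum_{Q\in\mathcal Q_j}\Big|\int f\psi_Q\Big|^p\le\sum_{l\ge j}2^{(l+1)(1-p)}\|f_{l+1}-f_l\|_p^p\lesssim(C2^{-j\zeta})^p. \tag{10.2}$$

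Consider the steps $j$ which halve a side longer than $1/n$. At these steps, the boxes $R$ with sides $\max(s_{i,j},1/n)$ form the generations of a complete dyadic tree on the pixel grid. Its Haar functions are $\psi_R=\sum_{Q\subset R}\psi_Q$. As $p<1$, the bound (10.2) holds also for the numbers $\int f\psi_R$. Conversely, numbers $\beta_R$ obeying (10.1) at each such step are realized by a member of the class with mean zero, using one $Q$ in each $R$.

We conclude that there are radii, one for each generation, with two properties. The orthonormal Haar coefficients of $\bar f$ lie in the product of the $\ell^p$ balls with these radii. A fixed multiple of that product is attained within the class.

*Comparison of risks.* Consider a generation with $L$ coefficients and radius $\gamma$. Put
$$r(m)=m\min\big(\gamma^2m^{-2/p},\ \log(eL/m)\big),\quad1\le m\le L,\qquad r^*=\max_mr(m).$$
For a maximizing $m$, form $m$ groups of $\lfloor L/m\rfloor$ coordinate vectors. Scale each vector to have squared norm a small multiple of $r(m)/m$. Lemma 3.2, applied to all generations together, gives $M^*\gtrsim\sum r^*$.

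For the upper bound, let $m$ be the largest index at which the logarithm attains the minimum in $r(m)$, or 0 if there is none. Split the $m$ boxes with the largest coefficients, together with all their ancestors. If $m\ge1$, this takes at most
$$\sum_{2^j\le L}\min(m,2^j)\lesssim m\log(eL/m)=r(m)$$
splits. The $l$-th largest coefficient is at most $\gamma l^{-1/p}$ in size. So if $m<L$, the squares of the remaining coefficients add up to at most $2\gamma^2(m+1)^{1-2/p}=2r(m+1)$.

Doing this in every generation gives $K(\bar f)\lesssim1+\sum r^*\lesssim1+M^*$. Lemma 3.1(a) and (7.1) complete the proof. $\square$
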